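\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm}
\usepackage{mathtools}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\pp}{{\scriptscriptstyle++}}
\DeclareMathOperator{\Or}{O}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\Par}{P}
\DeclareMathOperator{\V}{V}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A short proof that Grassmannian optimization is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lai, Lim, and Ye proved that unconstrained quadratic optimization over the Grassmannian $\Gr(k,n)$ is NP-hard and has no $\mathrm{FPTAS}$ unless $\mathrm{P} = \mathrm{NP}$, whether $k$ is part of the input, an arbitrary constant, or $1$. We prove all three cases with one reduction from $3$-colorability. The proof dispenses with the theorems of Motzkin--Straus, Schur--Horn, and Nesterov. It needs only one explicit projection matrix and the fact that the diagonal entries of a projection lie in $[0,1]$. The same reduction gives hardness along any efficiently computable sequence of ranks $1 \le k(n) \le n-1$, and in the other matrix models of the Grassmannian.
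\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

One eigenvalue decomposition suffices to maximize a linear function over the Grassmannian
\[
\Gr(k,n) = \{P \in \mathbb{R}^{n \times n} : P^2 = P = P^\tp,\; \tr(P) = k\}.
\]
Lai, Lim, and Ye \cite{LLY} discovered that quadratic programming (QP) over the same set is NP-hard, and that it admits no fully polynomial-time approximation scheme unless $\mathrm{P} = \mathrm{NP}$. They proved three versions of this statement. The strongest, which implies the other two, is the one for an arbitrary fixed $k$. We will give a short proof of all three. It compares with the existing proofs as follows:
\begin{center}
\footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}llll@{}}
\textsc{assumption} & \textsc{reduction} & \textsc{ingredients} & \textsc{reference}\\ \hline
$k$ part of the input & clique decision & bound on $k$th largest diagonal entry & \cite[Theorem~4.2]{LLY}\\
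$k$ fixed & clique number & Motzkin--Straus, Schur--Horn, enumeration & \cite[Theorem~5.3]{LLY}\\
$k = 1$ & stability number & Nesterov's cubic form & \cite[Corollary~7.3]{LLY}\\
$k$ fixed & stability number & Motzkin--Straus, Schur--Horn & \cite[Theorem~4.5]{TKLL}\\
any of the above & $3$-colorability & $0 \le p_{ii} \le 1$ & Theorem~\ref{thm:main}
\end{tabular}
\end{center}

The earlier proofs for fixed $k$ compute an optimal value exactly. In \cite{LLY}, the Schur--Horn theorem \cite{Horn} identifies the set of diagonals of points in $\Gr(k,n)$. An extension of the Motzkin--Straus theorem \cite{MS} then evaluates the maximum of a quadratic form over that set, provided the graph has a $k$-clique, and the remaining graphs are handled by enumeration. Lai, Lim, and Tang \cite[Section~4]{LLT} follow the same plan for flag manifolds. Tang, Khoo, Lai, and Lim \cite{TKLL} use the same two theorems to obtain hardness even when the quadratic term is bounded in terms of a spectral gap of the linear term, a refinement that we do not pursue. The separate proof for $k = 1$ in \cite{LLY} starts from Nesterov's formula for the stability number \cite{Nesterov}.

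We avoid this computation by taking the objective to be a sum of nonnegative terms and asking only whether it can vanish. To show that it can, we exhibit a single point, so we need no description of all diagonals. If the sum is small, then so is each term, and this remark takes the place of the Motzkin--Straus theorem. The remark makes no use of $\tr(P) = k$, so a general $k$ is no harder than $k = 1$.

The pieces of the construction have precedents. Encoding a graph in the diagonal of a projection is the idea of \cite{LLY}, and spare coordinates are also used in \cite[Theorem~4.5]{TKLL}. In $0/1$ variables, our polynomial is the standard penalty function for graph coloring, found for example in Lucas \cite{Lucas} and Rieffel et al.\ \cite{Rieffel}. Squared linear residuals plus products of nonnegative variables appear in Murty and Kabadi's reduction from subset sum \cite{MK}. What we add is the observation that the coloring penalty, evaluated on a rescaled part of the diagonal, has a gap on $\Gr(k,n)$ that is independent of $k$ and can be checked by inspection.

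\subsection*{Notations} The entries of a matrix $P$ are $p_{ij}$, the standard basis of $\mathbb{R}^n$ is $e_1,\dots,e_n$, and $I_k$ is the $k \times k$ identity. A projection always means an orthogonal projection. Graphs $G = (V,E)$ are simple and undirected, with $V = \{1,\dots,m\}$, and a sum over $E$ counts each edge once.

\section{Background and assumptions}\label{sec:back}

We work in the Turing bit model, and a polynomial is given by its rational coefficients. We call a maximization problem NP-hard if it is NP-hard to decide whether the maximum reaches a given rational threshold. Our notion of approximation is that of \cite[Definition~2.5]{deKlerk} and \cite[Definition~3.3]{LLY}.

\begin{definition}[Fully polynomial-time approximation scheme]\label{def:FPTAS}
An $\mathrm{FPTAS}$ for a class of maximization problems receives a feasible set $\mathcal{M}$, an objective $g$, and $\varepsilon > 0$. In time polynomial in the problem size and $1/\varepsilon$, it returns $X_\varepsilon \in \mathcal{M}$ with
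\[
g_{\max} - g(X_\varepsilon) \le \varepsilon (g_{\max} - g_{\min}),
\]
where $g_{\max}$ and $g_{\min}$ are the extreme values of $g$ on $\mathcal{M}$. An oracle-$\mathrm{FPTAS}$ does the same while accessing $g$ through queries for its values.
\end{definition}

A \emph{$3$-coloring} of $G$ is a map $\gamma : V \to \{1,2,3\}$ with $\gamma(u) \ne \gamma(v)$ for every $\{u,v\} \in E$. Deciding whether a graph has a $3$-coloring is NP-complete \cite{GJS}. This is the only outside result used in Section~\ref{sec:main}.

\section{NP-hardness of QP over $\Gr(k,n)$}\label{sec:main}

Let $G$ have $m$ vertices, let $k \ge 1$, and let $n \ge 3m + k - 1$. We assign one of the first $3m$ diagonal entries of $P \in \mathbb{R}^{n \times n}$ to each pair of a vertex $v \in V$ and a color $c \in \{1,2,3\}$, writing
\[
x_{vc} \coloneqq m\, p_{ii}, \qquad i = 3(v-1) + c.
\]
Define the quadratic polynomial
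\begin{equation}\label{eq:f}
f(P) \coloneqq \sum_{v \in V} (1 - x_{v1} - x_{v2} - x_{v3})^2 + \sum_{\{u,v\} \in E}\, \sum_{c=1}^3 x_{uc} x_{vc}.
\end{equation}
For $P \in \Gr(k,n)$ we have $p_{ii} = \lVert Pe_i \rVert^2 \in [0,1]$. Thus each of the $m$ squares in \eqref{eq:f} lies in $[0,9m^2]$, each of the at most $3m^2$ products lies in $[0,m^2]$, and
\begin{equation}\label{eq:range}
0 \le f(P) \le 12m^4.
\end{equation}

\begin{proposition}[$3$-colorability as Grassmannian QP]\label{prop:gap}
If $G$ has a $3$-coloring, then $f(P) = 0$ for some $P \in \Gr(k,n)$. Otherwise $f(P) \ge 1/16$ for every $P \in \Gr(k,n)$.
\end{proposition}
\begin{proof}
Given a $3$-coloring $\gamma$, let $w \in \{0,1\}^{3m}$ have its ones in the $m$ positions $3(v-1) + \gamma(v)$, $v \in V$. As $w^\tp w = m$, the matrix $ww^\tp/m$ is a projection of rank one, and its diagonal is $w/m$. So
\begin{equation}\label{eq:witness}
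P = \begin{bmatrix} ww^\tp/m & 0 & 0 \\ 0 & I_{k-1} & 0 \\ 0 & 0 & 0 \end{bmatrix} \in \Gr(k,n),
\end{equation}
where the last two diagonal blocks may be empty. At this point $x_{vc} = 1$ if $c = \gamma(v)$ and $x_{vc} = 0$ otherwise, so every term of \eqref{eq:f} vanishes.

Now suppose $f(P) < 1/16$ for some $P \in \Gr(k,n)$. The terms of \eqref{eq:f} are nonnegative, so each is less than $1/16$. For each vertex $v$ this gives $x_{v1} + x_{v2} + x_{v3} > 3/4$, and we may give $v$ a color $c$ with $x_{vc} > 1/4$. If adjacent vertices $u,v$ received the same color $c$, the term $x_{uc}x_{vc}$ would exceed $1/16$. Hence we have a $3$-coloring.
\end{proof}

\begin{theorem}[Grassmannian QP is NP-hard \cite{LLY}]\label{thm:main}
For every fixed $k \ge 1$, maximizing a quadratic polynomial over $\Gr(k,n)$ is NP-hard, and an $\mathrm{FPTAS}$ for it that is polynomial in $n$ would imply $\mathrm{P} = \mathrm{NP}$. The same holds when $k$ is part of the input and the $\mathrm{FPTAS}$ is polynomial in $n$ and $k$.
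\end{theorem}
\begin{proof}
Given $G$, take $n = 3m + k - 1$ and the objective $-f$, whose coefficients can be written down in polynomial time. By Proposition~\ref{prop:gap}, its maximum reaches $0$ exactly when $G$ is $3$-colorable. This proves NP-hardness.

Run an $\mathrm{FPTAS}$ on $-f$ with $\varepsilon = 1/(400m^4)$. It takes time polynomial in $m$, and by \eqref{eq:range} its output satisfies
\[
f(P_\varepsilon) \le f_{\min} + 12m^4\varepsilon < f_{\min} + \tfrac{1}{32}.
\]
By Proposition~\ref{prop:gap}, $f(P_\varepsilon) < 1/32$ if $G$ is $3$-colorable and $f(P_\varepsilon) \ge 1/16$ if it is not. So evaluating $f(P_\varepsilon)$, even with an error of $1/64$, decides $3$-colorability. Finally, the problem with $k$ in the input contains the problem with $k = 1$.
\end{proof}

This proves Theorem~4.2, Theorem~5.3, and Corollary~7.3 of \cite{LLY}. The coefficients of $f$ are integers of absolute value at most $2m^2$, so the NP-hardness is strong. The hard instances in \cite{LLY} are homogeneous, and ours can be made so by replacing the constant $1$ in \eqref{eq:f} with $\tr(P)/k$, which changes no value on $\Gr(k,n)$.

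Since $f$ does not depend on $k$, we may also prescribe in advance how $k$ grows with $n$, say $k = \lfloor \sqrt{n} \rfloor$, $\lfloor n/2 \rfloor$, or $n-1$. The only ranks excluded below are $0$ and $n$, for which $\Gr(k,n)$ is a point.

\begin{corollary}[Hardness along any sequence of ranks]\label{cor:rank}
Suppose $1 \le k(n) \le n-1$ for all $n \ge 2$, and $k(n)$ is computable in time polynomial in $n$. Then maximizing a quadratic polynomial over $\Gr(k(n),n)$ is NP-hard, and has no $\mathrm{FPTAS}$ unless $\mathrm{P} = \mathrm{NP}$.
\end{corollary}
\begin{proof}
Take $n = 6m$ and $k = k(n)$ in the last proof. If $k \le 3m$, then $n \ge 3m + k - 1$ and nothing changes. Otherwise $1 \le n - k < 3m$, so \eqref{eq:range} and Proposition~\ref{prop:gap} hold on $\Gr(n-k,n)$. As $P \mapsto I_n - P$ maps $\Gr(k,n)$ onto $\Gr(n-k,n)$, we use $f(I_n - P)$ in place of $f(P)$.
\end{proof}

The same polynomial recovers \cite[Corollaries~5.4 and 8.2]{LLY}. These concern the set of density matrices $\conv \Gr(1,n)$ and the Cartan manifold $\mathbb{S}^n_\pp$ of positive definite matrices.

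\begin{corollary}[Density matrices and the Cartan manifold]\label{cor:conv}
Theorem~\ref{thm:main} holds with $\conv \Gr(k,n)$ in place of $\Gr(k,n)$. It is also NP-hard to distinguish quadratic polynomials whose infimum over $\mathbb{S}^n_\pp$ is $0$ from those whose infimum is at least $1/16$.
\end{corollary}
\begin{proof}
The bound \eqref{eq:range} used only $0 \le p_{ii} \le 1$, and the second half of Proposition~\ref{prop:gap} used only $p_{ii} \ge 0$. Both therefore hold on $\conv \Gr(k,n)$, which contains the matrix \eqref{eq:witness}. The latter also holds on $\mathbb{S}^n_\pp$, whose closure contains that matrix.
\end{proof}

\section{NP-hardness in the other models of the Grassmannian}\label{sec:other}

Five further models are considered in \cite[Section~6]{LLY}. Let $\V(k,n)$ and $\St(k,n)$ be the sets of $n \times k$ matrices with orthonormal and with linearly independent columns, respectively. Let $\Par(k,n) \subseteq \GL(n)$ be the group of block upper triangular matrices with diagonal blocks of sizes $k$ and $n-k$. For fixed $a \ne b$, taken rational since we use the bit model, let $\Gr_{a,b}(k,n) \coloneqq \{bI_n + (a-b)P : P \in \Gr(k,n)\}$. Each model has an explicit map $\pi$ onto $\Gr(k,n)$:
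\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}llll@{}}
 & \textsc{model} & \textsc{data} & \textsc{value of} $\pi$\\ \hline
(i) & $\Gr_{a,b}(k,n)$ & the matrix $W$ & $(W - bI_n)/(a-b)$\\
(ii) & $\V(k,n)/\Or(k)$, \; $\Or(n)/(\Or(k) \times \Or(n-k))$ & first $k$ columns $Y$ & $YY^\tp$\\
(iii) & $\St(k,n)/\GL(k)$, \; $\GL(n)/\Par(k,n)$ & first $k$ columns $S$ & $S(S^\tp S)^{-1}S^\tp$
\end{tabular}
\end{center}
In (ii) and (iii), the group acts on the right and preserves the span of the first $k$ columns of a representative. The value of $\pi$ is the projection onto this span, so $\pi$ is well-defined and surjective.

An objective on a quotient is an invariant function of the representative. In (iii) the group contains the nonzero scalar matrices, so every invariant polynomial is constant. The objectives there are accordingly invariant rational functions without poles, as are those used in the proof of \cite[Corollary~6.5]{LLY}. With this reading, the next statement recovers that corollary and \cite[Theorem~6.4]{LLY}.

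\begin{corollary}[Hardness in the other models]\label{cor:models}
Fix $k \ge 1$. Any one of the following, if polynomial in $n$, would imply $\mathrm{P} = \mathrm{NP}$:
\begin{enumerate}[\upshape (i)]
\item an $\mathrm{FPTAS}$ for maximizing quadratic polynomials over $\Gr_{a,b}(k,n)$;
\item an $\mathrm{FPTAS}$ for maximizing invariant quartic polynomials over either model in row \textup{(ii)};
\item an oracle-$\mathrm{FPTAS}$ for maximizing the functions $g \circ \pi$, with $g$ a quadratic polynomial, over either model in row \textup{(iii)}.
\end{enumerate}
\end{corollary}
\begin{proof}
Since $\pi$ is surjective, $f \circ \pi$ takes the same set of values on the model as $f$ does on $\Gr(k,n)$. So the proof of Theorem~\ref{thm:main} applies once we can supply $-f \circ \pi$ to the algorithm in polynomial time. In (i) its coefficients come from an affine substitution. In (ii) they come from substituting $p_{ii} = y_{i1}^2 + \dots + y_{ik}^2$. In (iii) we answer each query at a rational point exactly, by Gaussian elimination, which takes polynomial time in the bit model \cite{Edmonds}.
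\end{proof}

\section{Conclusion}\label{sec:con}

The hardness of Grassmannian QP, for every rank and in each of the models above, follows from the polynomial \eqref{eq:f} and the matrix \eqref{eq:witness}. We have not revisited the theorem on cubic programming over the Stiefel manifold and the orthogonal group \cite[Theorem~7.2]{LLY}, which is deduced there from \cite{Nesterov} independently of the Grassmannian results.

\subsection*{Future work} Measured against the range of the objective, the gap we obtain is inverse polynomial in $n$, as are the gaps in \cite{LLY}. This rules out an $\mathrm{FPTAS}$. It does not decide whether, for fixed $k$, each constant relative accuracy $\varepsilon$ can be reached in polynomial time.

\end{document}
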